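\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{ex}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Move}{\mathrm{Move}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{Variance-based level algorithm with near-optimal complexity for solving pseudomonotone stochastic mixed variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

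\begin{document}
\maketitle

\begin{abstract}
\noindent This paper determines the oracle complexity exponent of stochastic mixed variational inequalities with a pseudomonotone mapping and an arbitrary convex term on a compact set. Such a problem need not have a Minty solution, and its only solution may repel the proximal extragradient iterates. We propose a variance-based algorithm with line search which follows the level sets of the convex term. When the samples are Lipschitz continuous in mean square, it finds a point with residual at most $\varepsilon$ using $\varepsilon^{-3-o(1)}$ oracle calls, independently of the dimension. We prove that every randomized algorithm needs $\Omega(\varepsilon^{-3})$ calls, even if the convex term is linear, samples can be reused, and accuracy is measured by the gap function. A restarted version attains the same rate almost surely with an unknown Lipschitz constant. With exact values of the mapping on $\R^n$, we show that $\mathcal O(n\ln^2(1/\varepsilon))$ evaluations suffice.
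\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\xi$ be a random element of a measurable space $\Xi$ and let $X\subseteq\R^n$ be a nonempty compact convex set. Let $f:X\times\Xi\to\R^n$ be measurable, with mean $F(x):=\E[f(x,\xi)]$. Let $h:\R^n\to\R\cup\{+\infty\}$ be a lower semicontinuous convex function with domain $X$. The stochastic mixed variational inequality (SMVI) asks for $x^*\in X$ such that
\begin{equation}\label{eq:smvi}
\ip{F(x^*)}{x-x^*}+h(x)-h(x^*)\ge0,\quad\forall x\in X.
\end{equation}
The function $h$ is known, and may represent a tax, a transaction cost or a sparsity penalty. The mapping $F$ is available only through samples, and one evaluation of $f$ is an \emph{oracle call}. If $h$ vanishes on $X$, then \eqref{eq:smvi} is the stochastic variational inequality (SVI). We measure accuracy by the residual and the gap function,
\[
\res(x):=\dist\big(0,F(x)+\partial h(x)\big),\qquad
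\gap(x):=\sup_{y\in X}\big\{\ip{F(x)}{x-y}+h(x)-h(y)\big\}.
\]
We are interested in mappings $F$ that are \emph{pseudomonotone}, that is,
\begin{equation}\label{eq:pm}
\ip{F(y)}{x-y}\ge0\ \Longrightarrow\ \ip{F(x)}{x-y}\ge0,\quad\forall x,y\in X.
\end{equation}
This class contains every product of a monotone mapping with a positive function. It arises in fractional programming, pricing and economic equilibrium \cite{FP,KS}.

\subsection{Extragradient schemes for the SVI}

Iusem et al.\ \cite{I17} combined the extragradient algorithm with growing sample sizes to solve the pseudomonotone SVI, and added a line search in \cite{I19}. Kannan and Shanbhag \cite{KS} studied single-sample Euclidean and Bregman schemes. Long, He and Huang \cite{LHH} proposed a variance-based Bregman extragradient algorithm with line search under the Minty condition, building on the deterministic analysis of Dang and Lan \cite{DL}. The oracle complexities in \cite{I17,I19,LHH} are stated for the squared natural residual. For the residual itself they are of order $\varepsilon^{-4}$, up to logarithmic factors. The same order is obtained by Kotsalis et al.\ \cite{KLL} and, for Lipschitz samples on a compact set, in the recent work of Xiao et al.\ \cite{XSX}. For monotone mappings, Ji et al.\ \cite{JLZ} reach the order $\varepsilon^{-2}$, again up to logarithmic factors.

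The extragradient analyses use \eqref{eq:pm} through one consequence: a solution $x^*$ satisfies $\ip{F(x)}{x-x^*}\ge0$ on $X$. This makes the distance to $x^*$ a Lyapunov function.

\subsection{Mixed generalizations}

The extension to the SMVI is named in \cite{LHH} as a goal for future work. The same Lyapunov argument now requires the mixed Minty inequality
\begin{equation}\label{eq:minty}
\ip{F(x)}{x-x^*}+h(x)-h(x^*)\ge0,\quad\forall x\in X.
\end{equation}
Accordingly, the complexity results that we know for general mappings assume that $F$ is monotone, or impose a condition of Minty type on $F$ and $h$ jointly; see, e.g., \cite{YL,AK}. The polynomial-time algorithm of Anagnostides et al.\ \cite{AFSZ} also rests on a condition of Minty type for the whole mapping.

Splitting methods have been proposed for mixed problems under the heading of pseudomonotonicity as well (e.g., \cite{Noor}). However, \eqref{eq:pm} does not imply \eqref{eq:minty}. Pseudomonotonicity is not even preserved by adding a constant vector: if $F+b$ is pseudomonotone for every $b$, then $F$ is monotone \cite{He}. Section \ref{sec:example} gives a planar problem with linear $h$ whose unique solution violates \eqref{eq:minty} and repels the extragradient iterates for every constant stepsize. If $F$ is a gradient, one can fall back on descent methods. For general pseudomonotone $F$ we know of no earlier bound for \eqref{eq:smvi} that is polynomial in $n$ and $1/\varepsilon$, even with exact values of $F$.

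This leads to the following question. Can the SMVI be solved efficiently when $F$ alone is assumed to be pseudomonotone, and if so, what is its oracle complexity?

\subsection{Contributions}

We answer this question for samples that are Lipschitz continuous in mean square.

\begin{itemize}
\item We give an algorithm that finds a point with $\res(x)\le\varepsilon$ using $\varepsilon^{-3-o(1)}$ oracle calls, for every convex $h$ and in every dimension (Theorem \ref{thm:upper}). No condition links $F$ and $h$. In the special case of the pseudomonotone SVI on a compact set, this is already below the order $\varepsilon^{-4}$ of \cite{I19,XSX}.

\item We prove that $\Omega(\varepsilon^{-3})$ oracle calls are necessary for every randomized algorithm, even for linear $h$ and for the gap function (Theorem \ref{thm:lower}). Hence the optimal exponent for the SMVI is $3$.

\item Without knowledge of the Lipschitz constant or the noise level, we obtain the almost sure rate $N^{-1/3+o(1)}$ after $N$ oracle calls (Corollary \ref{cor:as}).

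\item With exact values, we solve the problem with $\mathcal O(n\ln^2(1/\varepsilon))$ evaluations of $F$ (Theorem \ref{thm:exact}).
\end{itemize}

Our starting point is that pseudomonotonicity survives restriction to a convex set. We therefore consider the variational inequality for $F$ on a sublevel set of a strongly convex approximation of $h$, and raise the level until the Lagrange multiplier equals one. A comparison inequality (Lemma \ref{lem:compare}) shows that the solutions of these restricted problems behave like minimizers of strongly convex functions. It takes the place of \eqref{eq:minty}.

Several tools come from earlier work. Exchanging a penalty for a level constraint is a standard device in convex optimization \cite{ABDFR}. Adding proximal terms of geometrically increasing strength is the recursive regularization of Allen-Zhu \cite{AZ}, used for monotone problems in \cite{CL,JLZ}. Our estimator is a nested variance reduction scheme in the manner of \cite{ZXG}. The lower bound hides a path, as in \cite{HPV}, and reveals its directions with small probability, as in \cite{ACDFSW}.

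Section \ref{sec:prelim} states the assumptions. Section \ref{sec:alg} presents the algorithm and proves that it terminates correctly. Section \ref{sec:rate} contains the complexity bounds. Section \ref{sec:example} gives the planar example, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and $a_+:=\max\{a,0\}$. Constants hidden in $\mathcal O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. We fix $x_0\in X$ and a bound $D>0$ on the diameter of $X$.

\begin{assumption}\label{ass:pm}
The mapping $F$ is pseudomonotone on $X$.
\end{assumption}

\begin{assumption}\label{ass:lip}
There are $L,\sigma>0$ such that $\E\|f(x_0,\xi)\|^2\le\sigma^2$ and
\[
\E\|f(x,\xi)-f(y,\xi)\|^2\le L^2\|x-y\|^2,\quad\forall x,y\in X.
\]
\end{assumption}

Assumption \ref{ass:lip} follows from the samplewise Lipschitz condition of \cite{I19}. It uses the same sample at $x$ and $y$. The condition in \cite[Assumption 2.1]{LHH} compares two different samples, which at $x=y$ excludes noise, so we do not adopt it.

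Put $\Lambda:=LD+\sigma$. Then $F$ is $L$-Lipschitz and $\E\|f(x,\xi)\|^2\le\Lambda^2$ on $X$. All our bounds are expressed through
\[
\kappa:=\Lambda/\varepsilon,
\]
and we assume $\kappa\ge2$. Replacing $f(x,\xi)$ by $f(Dx,\xi)/\Lambda$ and $h(x)$ by $h(Dx)/(D\Lambda)$ divides the residual by $\Lambda$. In the algorithms and their analysis we may therefore suppose that
\begin{equation}\label{eq:norm}
D=1,\qquad L\le1,\qquad \|F(x)\|^2\le\E\|f(x,\xi)\|^2\le1,\qquad \varepsilon=1/\kappa\le1/2.
\end{equation}

The residual controls the criteria used in \cite{LHH}. The subgradient inequality gives $\gap(x)\le D\res(x)$. Moreover, if $V$ is the Bregman distance of a differentiable $a$-strongly convex function and $\gamma>0$, then
\[
\Big\|x-\argmin_y\big\{\gamma\ip{F(x)}{y}+\gamma h(y)+V(x,y)\big\}\Big\|\le\frac{\gamma}{a}\res(x).
\]
Indeed, the minimizer is $(\gamma/a)$-Lipschitz in the vector $F(x)$, and it equals $x$ when this vector is replaced by an element of $-\partial h(x)$.

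Let $X^0:=\{z\in X:\ip{F(z)}{x-z}\ge0\ \forall x\in X\}$ be the solution set of the problem without $h$. We need two known facts.

\begin{lemma}[{\cite[Chapter 2]{FP}}]\label{lem:vi}
Let $F$ be continuous. Every nonempty compact convex set $C\subseteq X$ contains a point $z$ with $\ip{F(z)}{x-z}\ge0$ for all $x\in C$. If $F$ is also pseudomonotone, then $X^0=\{z\in X:\ip{F(x)}{x-z}\ge0\ \forall x\in X\}$, so $X^0$ is nonempty, compact and convex.
\end{lemma}

Given $mN$ independent copies of a random vector $Z$, form $m$ averages of $N$ copies each. Among the balls centered at one of these averages and containing more than half of them, take a smallest one. We call its center the \emph{$(m,N)$-estimate} of $\E Z$.

\begin{lemma}[see \cite{HS}]\label{lem:mom}
If $\E\|Z\|^2\le b^2$, then the $(m,N)$-estimate is within $6b/\sqrt N$ of $\E Z$ with probability at least $1-e^{-m/8}$.
\end{lemma}

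\begin{proof}
Each average is within $2b/\sqrt N$ of $\E Z$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them have this property with probability at least $1-e^{-m/8}$. In that case the selected ball has radius at most $4b/\sqrt N$ and contains one such average.
\end{proof}

\section{Algorithm and convergence analysis}\label{sec:alg}

Throughout this section, Assumptions \ref{ass:pm} and \ref{ass:lip} and the normalization \eqref{eq:norm} are in force.

\subsection{Algorithm}

A \emph{model of modulus $\mu>0$} is a function $\psi=h+q$, where $q$ is a quadratic function on $\R^n$ with Hessian $\mu I$. The constant term of $q$ matters, since we work with the set $\{\psi\le0\}$. Minimizing a model takes one evaluation of a proximal mapping of $h$.

Given a failure probability $\delta\in(0,1)$, define
\[
B:=\big\lceil e^{\sqrt{\ln\kappa}}\,\big\rceil,\qquad \mu_j:=\frac{\varepsilon B^j}{8},\qquad r_j:=\frac1{B(4B)^j},\qquad p_j^u(x):=\frac{\mu_{j+1}-\mu_j}{2}\|x-u\|^2.
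\]
Let $J$ be the least integer with $\mu_J\ge20$, and put
\[
K:=\kappa(64B)^{2J+2},\qquad m:=\lceil8\ln(K/\delta)\rceil,\qquad N_j:=42^2(J+1)^2(4B)^{2(J-j+1)}.
\]
Since $B\ge2$ and $J\ge1$, we have
\begin{equation}\label{eq:scales}
B\mu_jr_j=4^{-j}\mu_0,\qquad 20r_J\le\mu_Jr_J\le\mu_0/8.
\end{equation}
The algorithm has layers $j=0,\dots,J$. Layer $j$ stores a model $\psi_j=h+q_j$ of modulus $\mu_j$, points $u_j,y_j\in X$, and an estimate $v_j$ of $F(y_j)$. The argument $\ell$ of the procedure below is an affine function.

\begin{center}
\fbox{\parbox{0.95\textwidth}{
\textbf{Algorithm 1 (Variance-based level algorithm with line search)}

\smallskip
\textbf{Step 0:} Let $\bar u$ minimize $\varphi:=h+\frac{\mu_0}{2}\|\cdot-x_0\|^2$. Set $u_0=\dots=u_J:=\bar u$, $\psi_0:=\varphi-\varphi(\bar u)$, and $\psi_{j+1}:=\psi_j+p_j^{\bar u}$ for $j<J$.

\smallskip
\textbf{Step 1:} Call $\Move_0(\ell)$ with the constant function $\ell\equiv-\mu_0r_0^2/4$. Repeat this step until the algorithm stops in (M4).

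\medskip
\textbf{Procedure $\Move_j(\ell)$.} Perform (M1)--(M3) if $j<J$, and (M1), (M4) if $j=J$.

\smallskip
\textbf{(M1)} Set $\psi_j:=\psi_j+\ell$ and $y_j:=u_j$, and draw fresh samples. If $j=0$, let $v_0$ be the $(m,N_0)$-estimate of $\E[f(y_0,\xi)]$. Otherwise, let $v_j$ be $v_{j-1}$ plus the $(m,N_j)$-estimate of $\E[f(y_j,\xi)-f(y_{j-1},\xi)]$.

\smallskip
\textbf{(M2)} Call $\Move_{j+1}(\ell/(64B))$ a total of $64B$ times.

\smallskip
\textbf{(M3)} Repeat the following $8B$ times. Set
\[
u:=u_j,\quad w:=u_{j+1},\quad u':=\tfrac12(u+w),\quad \ell':=p_j^{u'}-p_j^u,\quad k:=\Big\lceil6\Big(1+\frac{\|w-u\|}{r_{j+1}}\Big)^2\Big\rceil.
\]
Then set $u_j:=u'$ and call $\Move_{j+1}(\ell'/k)$ a total of $k$ times.

\smallskip
\textbf{(M4)} For $s\in[0,1]$ let $x(s):=\argmin_x\{s\ip{v_J}{x}+\psi_J(x)\}$.

If $\psi_J(x(1))<0$, stop the algorithm and output $x:=x(1)$ and $\zeta:=-v_J-\nabla q_J(x)$.

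Otherwise, take $s:=0$ if $\psi_J(x(0))\ge0$, and if not, find $s\in(0,1]$ with $0\le\psi_J(x(s))\le r_J^2$ by bisection. Set $u_J:=x(s)$.
}}
\end{center}

\begin{remark}
(i) Step 1 enlarges the set $\{\psi_0\le0\}$ slightly. The point $u_j$ tracks a solution of the variational inequality for $F$ on $\{\psi_j\le0\}$. It does so by the averaged proximal steps (M3), whose subproblems are tracked by the next layer.

(ii) The line search (M4) chooses the weight of $F$ relative to $h$. It uses values and proximal mappings of $h$, but no oracle calls.
\end{remark}

\begin{proposition}\label{prop:ls}
The bisection in (M4) terminates. If $\|v_J\|\le2$, it takes $\mathcal O(\ln\kappa)$ steps.
\end{proposition}

\begin{proof}
We have $-sv_J\in\partial\psi_J(x(s))$, so $\|x(s)-x(s')\|\le\|v_J\||s-s'|/\mu_J$. By the subgradient inequality, $s\mapsto\psi_J(x(s))$ is Lipschitz on $[0,1]$ with constant $\|v_J\|^2/\mu_J$. Bisection keeps an interval with a negative value at its left end and a nonnegative value at its right end. The right end is acceptable once the length times this constant is at most $r_J^2$. Finally, $\ln(1/r_J)=\mathcal O(\ln\kappa)$.
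\end{proof}

\subsection{Convergence analysis}

We first define the points that the layers track. A point $z\in X$ is a \emph{center} of a model $\psi$ if one of the following holds:
\begin{itemize}
\item[(a)] $z$ minimizes $\psi$, and $\psi(z)\ge0$;
\item[(b)] $0\in sF(z)+\partial\psi(z)$ for some $s>0$, and $\psi(z)=0$;
\item[(c)] $z$ minimizes $\psi$ over $X^0$, and $\psi(z)\le0$.
\end{itemize}
Types (a) and (c) play the roles of $s=0$ and $s=\infty$.

\begin{lemma}\label{lem:compare}
Every model $\psi$ has exactly one center, denoted by $z(\psi)$. If $\psi,\psi'$ are models of moduli $\mu,\mu'$ with centers $z,z'$, then
\begin{equation}\label{eq:compare}
\psi(z')-\psi'(z')\ge\frac{\mu}{2}\|z-z'\|^2\qquad\text{or}\qquad\psi'(z)-\psi(z)\ge\frac{\mu'}{2}\|z-z'\|^2.
\end{equation}
\end{lemma}

\begin{proof}
If $\min\psi\ge0$, there is a center of type (a). If $X^0$ meets $C:=\{\psi\le0\}$, there is one of type (c). In the remaining case, Lemma \ref{lem:vi} gives $z\in C$ that minimizes $\ip{F(z)}{\cdot}$ over $C$. Slater's condition holds because $\min\psi<0$. Hence there is $\lambda\ge0$ such that $z$ minimizes $\ip{F(z)}{\cdot}+\lambda\psi$ over $X$ and $\lambda\psi(z)=0$. Since $z\notin X^0$, we have $\lambda>0$, and $z$ is of type (b) with $s=1/\lambda$.

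Now let $z,z'$ be any centers of $\psi,\psi'$, and consider the inequality
\begin{equation}\label{eq:growth}
\psi(z')\ge\psi(z)+\frac\mu2\|z-z'\|^2.
\end{equation}
If both centers are of type (a), or both are of type (c), then strong convexity gives \eqref{eq:growth} and its counterpart with the two models exchanged. Adding them shows that the two left sides in \eqref{eq:compare} have sum at least $\frac{\mu+\mu'}{2}\|z-z'\|^2$. Thus \eqref{eq:compare} holds.

In all other cases we can name the two models so that one of the following occurs:
\begin{itemize}
\item $z$ is of type (a), and $z'$ is of type (b) or (c);
\item $z$ is of type (b), $z'$ is of type (b) or (c), and $\ip{F(z)}{z'-z}\le0$.
\end{itemize}
Indeed, if $z'$ is of type (c), the last inequality follows from Lemma \ref{lem:vi}. If both are of type (b), then by \eqref{eq:pm} one of $\ip{F(z)}{z'-z}$ and $\ip{F(z')}{z-z'}$ is nonpositive. In both situations \eqref{eq:growth} holds, by strong convexity with the subgradient $0$ or $-sF(z)$ at $z$. Also $\psi(z)\ge0\ge\psi'(z')$. This gives the first alternative in \eqref{eq:compare}.

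Uniqueness follows by taking $\psi'=\psi$.
\end{proof}

\begin{cor}\label{cor:stab}
Let $\psi,\psi'$ be models of moduli $\mu,\mu'$. Put $z:=z(\psi)$ and $\Delta:=\|z(\psi')-z\|$.
\begin{itemize}
\item[(i)] If $\psi'=\psi+\ell$ with $\ell$ affine, then $\frac\mu2\Delta^2\le|\ell(z)|+\|\nabla\ell\|\Delta$.
\item[(ii)] If $\psi'=\psi+p$ with $p\ge0$, then $\frac{\mu'}2\Delta^2\le p(z)$. In particular, if $\mu=\mu_j$ and $p=p_j^u$, then $\Delta^2\le(1-1/B)\|u-z\|^2$.
\end{itemize}
\end{cor}

\begin{proof}
In (i), both left sides in \eqref{eq:compare} are at most $|\ell(z)|+\|\nabla\ell\|\Delta$. In (ii), the first alternative forces $\Delta=0$, and the second is the assertion.
\end{proof}

Part (ii) says that a proximal step contracts towards the center, although $F$ is not monotone.

From now on, $z_j$ denotes the center of the current model $\psi_j$. An affine function $\ell$ is \emph{admissible for layer $j$} if
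\[
|\ell(z_j)|\le\mu_jr_j^2/4\qquad\text{and}\qquad\|\nabla\ell\|\le\mu_jr_j/4.
\]
For such $\ell$, Corollary \ref{cor:stab}(i) gives
\begin{equation}\label{eq:shift}
\|z(\psi_j+\theta\ell)-z_j\|\le r_j,\quad\forall\theta\in[0,1].
\end{equation}
We say that \emph{layers $j,\dots,J$ are at rest} if
\begin{align}
&\|u_i-z_i\|\le r_i\quad(j\le i\le J),\qquad\psi_{i+1}=\psi_i+p_i^{u_i}\quad(j\le i<J),\label{eq:rest1}\\
&\psi_J(u_J)\ge0,\qquad\dist\big(0,\bar sF(u_J)+\partial\psi_J(u_J)\big)\le4r_J\ \text{ for some }\bar s\in[0,1].\label{eq:rest2}
\end{align}
A call of $\Move_j(\ell)$ is \emph{regular} if, just before it, layers $j,\dots,J$ are at rest and $\ell$ is admissible for layer $j$. A run is \emph{accurate} if $\|v_J-F(y_J)\|\le r_J$ whenever (M4) is executed. The rest of this section concerns an accurate run and uses no other property of the estimates.

\begin{lemma}\label{lem:bottom}
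A regular call of $\Move_J$ either returns with layer $J$ at rest, or stops the algorithm at a point $x$ with $\|x-z_J\|\le4r_J$ and $\|F(x)-v_J\|\le3r_J$.
\end{lemma}

\begin{proof}
Drop the index $J$, and let $\psi,z,u,v$ be the values after (M1). By \eqref{eq:shift}--\eqref{eq:rest2} and admissibility,
\[
\|u-z\|\le2r,\qquad\psi(u)\ge\ell(u)\ge-\mu r^2/2,\qquad-\bar sv+b\in\partial\psi(u)
\]
for some vector $b$ with $\|b\|\le5r+\mu r/4\le\mu r/2$.

Suppose that the algorithm stops. Then $-v\in\partial\psi(x)$ and $\psi(x)<0$. Put $d:=x-u$. If $\ip vd\ge0$, strong monotonicity of $\partial\psi$ gives
\[
\mu\|d\|^2\le-(1-\bar s)\ip vd-\ip bd\le\mu r\|d\|/2.
\]
If $\ip vd<0$, strong convexity gives
\[
0>\psi(x)\ge\psi(u)+\ip bd+\frac\mu2\|d\|^2\ge\frac\mu2\big(\|d\|^2-r\|d\|-r^2\big).
\]
In both cases $\|d\|\le2r$. Hence $\|x-z\|\le4r$ and $\|F(x)-v\|\le3r$.

Suppose now that the call returns $x=x(s)$ as the new value of $u_J$. If $s=0$, then $x$ is the center of $\psi$, of type (a), and the layer is at rest. If $s>0$, then $x$ is the center, of type (b), of the model
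\[
y\mapsto\psi(y)+s\ip{v-F(x)}{y-x}-\psi(x).
\]
Put $\Delta:=\|x-z\|$. We have $\|v-F(x)\|\le r+\|u-x\|\le3r+\Delta$. Applying Corollary \ref{cor:stab}(i) to this model and $\psi$, we get
\[
10\Delta^2\le r^2+(3r+\Delta)\Delta.
\]
Thus $\Delta\le r$ and $\|v-F(x)\|\le4r$. Since $-sv\in\partial\psi(x)$ and $\psi(x)\ge0$, the layer is at rest.
\end{proof}

The next lemma counts the work passed from one layer to the next. A step of length $a$ in (M3) costs about $1+(a/r_{j+1})^2$ calls, and the sum of the squared step lengths is controlled by a telescoping inequality.

\begin{lemma}\label{lem:move}
Let $j<J$. A regular call of $\Move_j$ either stops the algorithm or returns with layers $j,\dots,J$ at rest. It makes at most $(64B)^2$ calls of $\Move_{j+1}$, all of them regular. At every moment of the call after its step (M1),
\begin{equation}\label{eq:during}
\|y_j-z_j\|\le2r_j,\quad\|z_{j+1}-z_j\|\le4r_j,\quad\|\nabla q_{j+1}(z_{j+1})-\nabla q_j(z_j)\|\le\tfrac92B\mu_jr_j.
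\end{equation}
\end{lemma}

\begin{proof}
We use downward induction on $j$. By Lemma \ref{lem:bottom} or the induction hypothesis, a regular call of $\Move_{j+1}$ either stops the algorithm or returns with layers $j+1,\dots,J$ at rest. It changes $\psi_{j+1}$ only by adding its argument, and it does not change layer $j$. To prove regularity, we therefore only have to check admissibility. Write $r:=r_j$, $\rho:=r_{j+1}=r/(4B)$, $\mu:=\mu_j$ and $\mu^+:=B\mu$.

\emph{Step (M2).} Let $\bar\psi$ be the value of $\psi_j$ before the call, and put $z^\theta:=z(\bar\psi+\theta\ell)$. After (M1) we have $z_j=z^1$. By \eqref{eq:shift}, $\|z^\theta-z^0\|\le r$, and so $\|z^\theta-u_j\|\le2r$. This proves the first bound in \eqref{eq:during}.

During (M2) we have $\psi_{j+1}=\bar\psi+\theta\ell+p_j^{u_j}$ for some $\theta\in[0,1]$. Corollary \ref{cor:stab}(ii) gives $\|z_{j+1}-z^\theta\|\le2r$. Hence $z_{j+1}$ is within $3r$ of $z^0$, and within $4r$ of both $z_j$ and $u_j$. It follows that
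\[
|\ell(z_{j+1})|\le\mu r^2=16B\mu^+\rho^2,\qquad\|\nabla\ell\|\le\mu r/4=\mu^+\rho.
\]
Thus $\ell/(64B)$ is admissible for layer $j+1$ each time it is used.

\emph{Progress in (M3).} Consider one repetition that starts with layers $j+1,\dots,J$ at rest. At that moment $\psi_{j+1}=\psi_j+p_j^u$, and its center $z^+$ satisfies $\|w-z^+\|\le\rho$. Put $d:=\|u-z_j\|$, $d':=\|u'-z_j\|$ and $a:=\|w-u\|$. By Corollary \ref{cor:stab}(ii) and convexity of the square,
\[
\|w-z_j\|^2\le\frac{\|z^+-z_j\|^2}{1-1/(2B)}+2B\rho^2\le\Big(1-\frac1{2B}\Big)d^2+2B\rho^2.
\]
The parallelogram identity then yields
\begin{equation}\label{eq:rec}
(d')^2=\frac{d^2+\|w-z_j\|^2}{2}-\frac{a^2}4\le\Big(1-\frac1{4B}\Big)d^2+B\rho^2-\frac{a^2}4.
\end{equation}

\emph{Admissibility in (M3).} We have $\ell'(x)=(\mu^+-\mu)\ip{u-u'}{x-(u+u')/2}$. With $A:=a+\rho$, this gives $\|\nabla\ell'\|\le\mu^+A/2$ and $|\ell'(z^+)|\le\mu^+A^2/2$. During the repetition, $\psi_{j+1}=\psi_j+p_j^u+\theta\ell'$ with $\theta\in[0,1]$. By Corollary \ref{cor:stab}(i), $\|z_{j+1}-z^+\|\le2A$, and hence $|\ell'(z_{j+1})|\le\frac32\mu^+A^2$. Since $k\ge6A^2/\rho^2$ and $A\ge\rho$, the function $\ell'/k$ is admissible each time it is used. In particular, the next repetition again starts with layers $j+1,\dots,J$ at rest.

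\emph{Return to rest and the number of calls.} Initially $d\le2r$, and $4B^2\rho^2=r^2/4$. By \eqref{eq:rec}, $d\le2r$ throughout, and after $8B$ repetitions
\[
\|u_j-z_j\|^2\le4e^{-2}r^2+r^2/4\le r^2.
\]
So layers $j,\dots,J$ are at rest if the call returns. Summing \eqref{eq:rec} over the repetitions gives $\sum a^2\le4(4r^2+8B^2\rho^2)=288B^2\rho^2$. Since $k\le13+12a^2/\rho^2$, the number of calls of $\Move_{j+1}$ is at most
\[
64B+104B+3456B^2\le(64B)^2.
\]

\emph{The remaining bounds in \eqref{eq:during}.} During (M3) we have $\psi_{j+1}=\psi_j+(1-\theta)p_j^u+\theta p_j^{u'}$, where $u$ and $u'$ are within $2r$ of $z_j$. By Corollary \ref{cor:stab}(ii), $z_{j+1}$ is within $2r$ of $z_j$, and so within $4r$ of $u$ and $u'$. Together with the estimates for (M2), this proves the second bound. It also shows that in both steps
\[
\|\nabla q_{j+1}(z_{j+1})-\nabla q_j(z_{j+1})\|\le4(\mu^+-\mu)r+\mu r/4.
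\]
Adding $\|\nabla q_j(z_{j+1})-\nabla q_j(z_j)\|\le4\mu r$ gives the third bound.
\end{proof}

\begin{theorem}\label{thm:correct}
Every accurate run of Algorithm 1 stops, and its output satisfies
\[
\zeta\in\partial h(x),\qquad\|F(x)+\zeta\|\le\varepsilon.
\]
All calls in the run are regular. There are at most $64B^2\kappa(64B)^{2j}$ calls of $\Move_j$, and at most $K$ calls in all.
\end{theorem}

\begin{proof}
After Step 0, the point $\bar u$ minimizes every $\psi_j$ and $\psi_j(\bar u)=0$. Hence all layers are at rest. The constant in Step 1 is admissible. By Lemmas \ref{lem:bottom} and \ref{lem:move}, every call is regular, and all layers are at rest after each completed call of $\Move_0$.

Suppose that $i$ such calls have been completed, and put $t:=i\mu_0r_0^2/4$. Then
\begin{equation}\label{eq:top}
\psi_J=\varphi-\varphi(\bar u)-t+\sum_{j<J}p_j^{u_j}.
\end{equation}
At rest, Corollary \ref{cor:stab}(ii) gives $\|z_{j+1}-z_j\|\le r_j$. Therefore $\|u_J-u_j\|\le r_j+\sum_{l=j}^Jr_l\le3r_j$. Using \eqref{eq:scales} and $r_j\le1/2$, we obtain
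\[
\sum_{j<J}p_j^{u_j}(u_J)\le\frac92\sum_{j<J}B\mu_jr_j^2\le3\mu_0,\qquad\|\nabla q_J(u_J)\|\le\mu_0+3\sum_{j<J}B\mu_jr_j\le5\mu_0.
\]
By \eqref{eq:rest2}, $h$ has a subgradient at $u_J$ of norm at most $1+4r_J+5\mu_0\le1+6\mu_0$. Consequently $\varphi(u_J)-\varphi(\bar u)\le1+7\mu_0$. Since $\psi_J(u_J)\ge0$, \eqref{eq:top} gives $t\le1+10\mu_0\le13/8$, that is, $i\le52B^2\kappa$. So the algorithm stops within $64B^2\kappa$ calls of $\Move_0$. The other counts follow from Lemma \ref{lem:move}.

At the stop, $\zeta\in\partial h(x)$ by the optimality condition for $x(1)$. One call is active in every layer, so \eqref{eq:during} and \eqref{eq:scales} give
\[
\|\nabla q_J(z_J)\|\le\|\nabla q_0(z_0)\|+\frac92\sum_{j<J}4^{-j}\mu_0\le7\mu_0.
\]
By Lemma \ref{lem:bottom} and \eqref{eq:scales},
\[
\|F(x)+\zeta\|\le\|F(x)-v_J\|+\|\nabla q_J(x)\|\le3r_J+4\mu_Jr_J+7\mu_0\le8\mu_0=\varepsilon.\qedhere
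\]
\end{proof}

\begin{remark}
Theorem \ref{thm:correct} allows arbitrary errors of size $r_J=\varepsilon^{1+o(1)}$ in the values of $F$. They need not be unbiased or independent. This is why one expensive estimate can be shared by many iterations.
\end{remark}

\section{Convergence rate and complexity}\label{sec:rate}

We first bound the oracle complexity of Algorithm 1. We then prove a lower bound with the same exponent, and finally treat exact values of $F$.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{ass:pm} and \ref{ass:lip} hold, and let $\kappa=(LD+\sigma)/\varepsilon\ge2$. With probability at least $1-\delta$, Algorithm 1 outputs $x\in X$ and $\zeta\in\partial h(x)$ with $\|F(x)+\zeta\|\le\varepsilon$ after at most
\begin{equation}\label{eq:budget}
\kappa^3\exp\big(C\sqrt{\ln\kappa}\,\big)\ln(2/\delta)
\end{equation}
oracle calls and evaluations of $h$ and its proximal mappings. Here $C$ is an absolute constant. In particular, $\res(x)\le\varepsilon$ and $\gap(x)\le D\varepsilon$.
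\end{theorem}

\begin{proof}
We use \eqref{eq:norm}. Call an $(m,N_j)$-estimate in (M1) \emph{good} if its error is at most $r_J/(J+1)$. The vector $v_J$ is a sum of $J+1$ estimates whose targets add up to $F(y_J)$. Hence a run in which all estimates are good is accurate.

Consider an execution of (M1) in layer $j$, and suppose that all earlier estimates were good. The run so far is the beginning of an accurate run, since it could be continued with exact values. If $j\ge1$, then regularity and \eqref{eq:during}, applied just before the call, give
\[
\|y_j-y_{j-1}\|\le r_j+4r_{j-1}+2r_{j-1}\le7r_{j-1}.
\]
The samples are fresh. By Assumption \ref{ass:lip} and Lemma \ref{lem:mom}, with conditional probability at least $1-\delta/K$ the error is at most
\[
42r_{j-1}/\sqrt{N_j}=r_J/(J+1).
\]
For $j=0$ the same holds because $6/\sqrt{N_0}\le r_J/(J+1)$. By Theorem \ref{thm:correct}, a first bad estimate can only occur among the first $K$. So all estimates are good with probability at least $1-\delta$.

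On this event Theorem \ref{thm:correct} applies, and the number of oracle calls is at most
\[
\sum_{j=0}^J2mN_j\cdot64B^2\kappa(64B)^{2j}\le2\cdot42^2m(J+1)^3\kappa(64B)^{2J+4}.
\]
The choice of $J$ gives $B^J\le160B\kappa$. Both $J$ and $\ln B$ are $\mathcal O(\sqrt{\ln\kappa})$. Therefore $(64B)^{2J+4}\le\kappa^2\exp(\mathcal O(\sqrt{\ln\kappa}))$ and $m=\mathcal O(\ln(\kappa/\delta))$, which proves \eqref{eq:budget} for the oracle calls. By Proposition \ref{prop:ls}, there are $\mathcal O(K\ln\kappa)$ evaluations involving $h$.
\end{proof}

Algorithm 1 uses $L$ and $\sigma$ only through the scaling by $\Lambda$. This dependence can be removed by restarting. In round $k=1,2,\dots$ we do the following.
\begin{itemize}
\item For each integer $i$ with $|i|\le k$, run Algorithm 1 with $2^i$ in place of $\Lambda$, with $\kappa=2^k$ and $\delta=2^{-k}$. Abandon a run when it exceeds the budget \eqref{eq:budget}.
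\item For each output $(x,\zeta)$, compute a fresh $(m_k,4^k)$-estimate $\widehat F(x)$ of $F(x)$, where $m_k:=\lceil8\ln((2k+1)2^k)\rceil$. Let $x^k$ be an output point with the least value of $\|\widehat F(x)+\zeta\|$, or $x_0$ if there is no output.
\end{itemize}

\begin{cor}\label{cor:as}
Let Assumptions \ref{ass:pm} and \ref{ass:lip} hold with unknown $L$ and $\sigma$. The first $k$ rounds use at most $8^k\exp(\mathcal O(\sqrt k))$ oracle calls. Almost surely, $\res(x^k)\le14\Lambda2^{-k}$ for all large $k$, and the distance from $x^k$ to the solution set of \eqref{eq:smvi} tends to zero.
\end{cor}

\begin{proof}
The count follows from \eqref{eq:budget}. If $k\ge|\log_2\Lambda|$, one of the guesses lies in $[\Lambda,2\Lambda)$, and scaling by it gives \eqref{eq:norm}. With probability at least $1-2^{-k}$, that run outputs a pair with $\|F(x)+\zeta\|\le2\Lambda2^{-k}$. By Lemma \ref{lem:mom}, with probability at least $1-2^{-k}$ all the estimates $\widehat F(x)$ have error at most $6\Lambda2^{-k}$. Every output satisfies $\zeta\in\partial h(x)$, whatever the guess. Hence $\res(x^k)\le14\Lambda2^{-k}$ with probability at least $1-2^{1-k}$, and the Borel--Cantelli lemma applies. Since $F$ is continuous and $\partial h$ has a closed graph, every cluster point of $\{x^k\}$ is then a solution. Compactness of $X$ completes the proof.
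\end{proof}

\begin{remark}
(i) Suppose that $F$ is Lipschitz and the samples have uniformly bounded second moment, but are not Lipschitz. Estimating $F(y_J)$ directly in each call of $\Move_J$ still gives a dimension-free bound, of order $\varepsilon^{-5-o(1)}$. We do not claim that this order is optimal.

(ii) An unbounded closed set $X$ is covered when $h$ has bounded sublevel sets and there is a point $z\in X^0$. Restrict $h$ to a set $\{h\le H\}$ of diameter at most $D$, where $H>h(z)+D\varepsilon$. A point $x$ with residual at most $\varepsilon$ for the restricted problem satisfies $h(x)\le h(z)+D\varepsilon<H$, because $\ip{F(x)}{x-z}\ge0$. Hence the restriction does not change $\partial h(x)$.
\end{remark}

We turn to the lower bound. In the hard problem, the solutions on the level sets of $h$ run along a path through about $1/\varepsilon$ hidden coordinates. The path lies on a sphere. Away from the sphere $F$ is multiplied by a tiny positive number, which preserves pseudomonotonicity but makes $F$ practically unobservable. Near the sphere, finding each new coordinate takes about $1/\varepsilon^2$ oracle calls.

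Fix a smooth function $S:\R\to[0,1]$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$ and $0\le S'\le2$. Put
\[
\Gamma(w):=S(16w-1),\qquad\chi(w):=\min\big\{\tfrac18,\tfrac12(w-\tfrac12)_+\big\},
\]
and fix $\alpha\in(0,1/4]$ with $\alpha\sup|\Gamma''|\le1$. Let $d>T\ge3$ be integers, let $Y$ be the unit ball of $\R^d$, and let $e_1,\dots,e_T$ be distinct standard basis vectors of $\R^d$, to be chosen at random later. In this construction we write $y_k:=\ip y{e_k}$. The mapping
\[
Q(y):=\sum_{k=1}^{T-1}\chi(y_k)e_{k+1}
\]
is $\frac12$-Lipschitz and vanishes at $0$.

We define a unit vector $c(t)$ and a function $\beta(t,y)$ on each interval $t\in[k,k+1]$, $1\le k\le T-2$. On the first half of the interval, $\beta(t,y):=\Gamma(y_{k+1})$, and $c(t)$ traverses at constant speed the arc
\[
\sqrt{1-w^2-\chi(w)^2}\;e_k+we_{k+1}+\chi(w)e_{k+2},\qquad\tfrac18\le w\le\tfrac{\sqrt{63}}8.
\]
This arc joins $\frac{\sqrt{63}}8e_k+\frac18e_{k+1}$ to $\frac{\sqrt{63}}8e_{k+1}+\frac18e_{k+2}$. Its three coordinates are monotone, so its length is at most $3$. On the second half, $c(t)$ is constant and $\beta(t,y)$ passes linearly from $\Gamma(y_{k+1})$ to $\Gamma(y_{k+2})$. We extend $c$ and $\beta$ as constant in $t$ for $t\le1$ and for $t\ge T-1$. Put $p(t):=c(t)-Q(c(t))$. Then
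\begin{equation}\label{eq:path}
\beta(t,c(t))=1,\qquad\|p(t)\|\le2,\qquad p(t)\in\operatorname{span}\{e_k,e_{k+1}\}\ \text{ for }t\in[k,k+1].
\end{equation}
Finally, define
\begin{gather*}
U(t,y):=\|y\|^2-2\alpha\beta(t,y),\qquad\omega(t,y):=S\Big(\frac{U(t,y)-1+2\alpha}{\alpha}\Big),\\
H(t,y):=y-p(t)+\omega(t,y)\Big(p(t)+\frac8\alpha\nabla_yU(t,y)\Big),\qquad g(t,y):=H(t,y)-Q(y).
\end{gather*}
The curve $c$ is $6$-Lipschitz, and $\beta$ is a convex combination, with $2$-Lipschitz weights, of two fixed smooth functions of one coordinate. Hence there is an absolute constant $C_0\ge1$ that bounds the norms of $H$ and $g$ on $\R\times Y$ and their Lipschitz constants in $t$ and in $y$.

Let $\gamma:=1/(8C_0^2T)$ and $X:=[0,1]\times Y$. For $x=(\tau,y)\in X$ put
\[
h(x):=\tau,\qquad t(\tau):=1+(T-2)(2\tau-1)_+,\qquad\lambda(x):=2\max\Big\{S\Big(\frac{2(\|y\|^2-1+\alpha)}\alpha\Big),\,1-2\tau\Big\}.
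\]
A sample $\xi=(\xi_0,\dots,\xi_{T-1})$ consists of independent Bernoulli variables with $\E\xi_0=\gamma^4$ and $\E\xi_k=\gamma^2$ for $k\ge1$. The oracle is
\begin{equation}\label{eq:oracle}
f(x,\xi):=\big(\lambda(x)+\xi_0\big)\Big(-1,\ \gamma H(t(\tau),y)-\frac1\gamma\sum_{k=1}^{T-1}\xi_k\chi(y_k)e_{k+1}\Big).
\end{equation}
Its mean is $F(x)=\bar\lambda(x)\big(-1,\gamma g(t(\tau),y)\big)$, where $\bar\lambda:=\lambda+\gamma^4>0$.

\begin{lemma}\label{lem:valid}
For every $t$, the mapping $g(t,\cdot)$ is $\frac14$-strongly monotone and vanishes at $c(t)$. The oracle \eqref{eq:oracle} satisfies Assumption \ref{ass:pm}, and it satisfies Assumption \ref{ass:lip} with absolute constants $L$ and $\sigma$.
\end{lemma}

\begin{proof}
By \eqref{eq:path}, $U(t,c(t))=1-2\alpha$. Hence $\omega(t,c(t))=0$ and $g(t,c(t))=0$. The choice of $\alpha$ makes $U(t,\cdot)$ convex. So the quadratic form of the $y$-Jacobian of $\omega\,(p+\frac8\alpha\nabla_yU)$ at a vector $w$ is at least
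\[
\frac{S'}\alpha\ip{\nabla_yU}w\Big(\ip pw+\frac8\alpha\ip{\nabla_yU}w\Big)\ge-\frac{S'}{32}\ip pw^2\ge-\frac14\|w\|^2.
\]
Since $y\mapsto y-Q(y)$ is $\frac12$-strongly monotone, the first assertion follows.

Write $\hat g(\tau,y):=g(t(\tau),y)$ for $\tau\in\R$. This mapping is $2TC_0$-Lipschitz in $\tau$. A positive factor does not affect \eqref{eq:pm}, so it suffices to prove that $G:=(-1,\gamma\hat g)$ is pseudomonotone. Let $x=(\tau,y)$, $x'=(\tau',y')$ and $w:=y'-y$. The inequality $\ip{G(x)}{x'-x}\ge0$ means that
\[
\tau'\le\tau'':=\tau+\gamma\ip{\hat g(\tau,y)}w.
\]
The function $\theta\mapsto\tau-\theta+\gamma\ip{\hat g(\theta,y')}w$ is nonincreasing, because $2TC_0\gamma\|w\|\le1$. Its value at $\tau'$ is $\ip{G(x')}{x'-x}$. Since $|\tau''-\tau|\le\gamma C_0\|w\|$, we conclude that
\[
\ip{G(x')}{x'-x}\ge\gamma\ip{\hat g(\tau'',y')-\hat g(\tau,y)}w\ge\gamma\Big(\frac14-2TC_0^2\gamma\Big)\|w\|^2=0.
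\]

For Assumption \ref{ass:lip}, orthogonality of the $e_k$ gives
\[
\E\Big\|\frac1\gamma\sum_k\xi_k\big(\chi(y_k)-\chi(y_k')\big)e_{k+1}\Big\|^2=\sum_k\big(\chi(y_k)-\chi(y_k')\big)^2\le\frac14\|y-y'\|^2.
\]
Taking $y'=0$ also bounds the second moment of this term. The remaining terms $\lambda+\xi_0$ and $\gamma H(t(\tau),y)$ in \eqref{eq:oracle} are bounded and Lipschitz in $x$ with absolute constants, because $\gamma T\le1$.
\end{proof}

\begin{lemma}\label{lem:end}
If $x=(\tau,y)\in X$ satisfies $\gap(x)<\gamma\alpha^2/128$, then $y_T>1/16$.
\end{lemma}

\begin{proof}
Write $t:=t(\tau)$ and $\bar\lambda:=\bar\lambda(x)$. The gap is the sum of two nonnegative terms,
\[
\gap(x)=\max_{\tau'\in[0,1]}(1-\bar\lambda)(\tau-\tau')+\max_{y'\in Y}\bar\lambda\gamma\ip{g(t,y)}{y-y'}.
\]
If $\bar\lambda\le1/2$, then $\tau\ge3/8$ and the first term is at least $3/16$. So $\bar\lambda>1/2$. By Lemma \ref{lem:valid}, the second term is then at least $\gamma\|y-c(t)\|^2/8$. Hence $\|y-c(t)\|<\alpha/4$. This implies $\|y\|^2\ge1-\alpha/2$, so $\bar\lambda\ge2$. The first term now gives $1-\tau<\gamma$, and so $t\ge T-1-2T\gamma\ge T-\frac54$. For such $t$ we have $\ip{c(t)}{e_T}=1/8$. Thus $y_T>1/8-\alpha/4\ge1/16$.
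\end{proof}

\begin{lemma}\label{lem:chain}
Let $2\le M\le T$. There is a function $\Phi_M$, not depending on the choice of $e_1,\dots,e_T$, such that $\lambda(x)H(t(\tau),y)=\Phi_M(x,e_1,\dots,e_M)$ whenever $y_j\le1/16$ for all $j>M$.
\end{lemma}

\begin{proof}
The function $\lambda$ does not depend on the $e_j$, and we may assume $\lambda(x)>0$. Choose $k\in\{1,\dots,T-2\}$ with $t(\tau)\in[k,k+1]$. Note that $\Gamma(y_j)=\Gamma'(y_j)=0$ for $j>M$. If $k<M$, then by \eqref{eq:path} the quantities $p$, $\beta$ and $\nabla_y\beta$ involve only $e_1,\dots,e_M$, and hence so does $H$.

If $k\ge M$, then $\beta=0$ and $\nabla_y\beta=0$. Also $t(\tau)\ge2$, so $\tau>1/2$, and $\lambda(x)>0$ forces $\|y\|^2>1-\alpha$. Therefore $\omega=1$. The terms containing $p$ cancel, and $H=(1+16/\alpha)y$.
\end{proof}

In the next theorem, an algorithm knows $X$, $h$, $L$ and $\sigma$. At each call it chooses a point $x\in X$ and a sample, either fresh or used before, and observes $f(x,\xi)$. Its choices may be adaptive and randomized, and its other computations are unrestricted.

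\begin{theorem}\label{thm:lower}
There are absolute constants $c_1,\kappa_1>0$ with the following property. Let $L,D,\varepsilon>0$, $\sigma=LD$ and $\kappa=(LD+\sigma)/\varepsilon\ge\kappa_1$. There are a compact convex set $X$ of diameter $D$, in dimension $n=\mathcal O(\kappa^4)$, and a function $h$ that is linear on $X$, such that the following holds. For every algorithm that makes at most $c_1\kappa^3$ oracle calls, there is an oracle satisfying Assumptions \ref{ass:pm} and \ref{ass:lip} for which, with probability at least $1/2$, the output $x\in X$ has $\gap(x)>D\varepsilon$ and hence $\res(x)>\varepsilon$.
\end{theorem}

\begin{proof}
Take $N:=\lfloor(T-2)/(8\gamma^2)\rfloor$ and $d:=T+2048T(N+1)$. Choose $(e_1,\dots,e_T)$ uniformly among ordered tuples of distinct standard basis vectors. Fix an algorithm that makes at most $N$ calls, and regard its output as one more query.

We run the algorithm against a simulator with a counter $M$, initially $2$. The simulator answers a query $(x,\xi)$ by
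\[
\Big(-\lambda(x),\ \gamma\Phi_M(x,e_1,\dots,e_M)-\frac{\lambda(x)}\gamma\sum_{k=1}^{\min\{M,T-1\}}\xi_k\chi(y_k)e_{k+1}\Big).
\]
It then increases $M$ by one if $M<T$ and $\xi_M=1$. Call a query \emph{lucky} if $y_j>1/16$ for some $j>M$, where $M$ is the counter before the query. By Lemma \ref{lem:chain}, the answer equals $f(x,\xi)$ unless the query is lucky or $\xi_0=1$. We bound the probabilities of three events in the simulated run.

First, the simulated run is independent of the variables $\xi_0$. So the probability that some sample used has $\xi_0=1$ is at most $N\gamma^4\le1/8$.

Second, before each query the simulator has used only $e_1,\dots,e_M$. Given these vectors, all samples and the randomness of the algorithm, each $e_j$ with $j>M$ is uniform on the remaining basis vectors. A point of $Y$ has at most $256$ coordinates larger than $1/16$. So the probability that some query is lucky is at most $(N+1)\cdot256T/(d-T)=1/8$.

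Third, when the simulator inspects $\xi_M$, either this variable has never been inspected for the chosen sample, or it was inspected at the same counter value and found to be zero. So each call increases $M$ with conditional probability at most $\gamma^2$. By Markov's inequality, $M$ reaches $T$ with probability at most $N\gamma^2/(T-2)\le1/8$.

With probability at least $5/8$ none of these events occurs. Then the simulated and true runs coincide, and the output satisfies $y_T\le1/16$. By Lemma \ref{lem:end}, its gap is at least $\gamma\alpha^2/128=\Theta(1/T)$. By averaging, this holds with probability at least $5/8$ for some fixed choice of $e_1,\dots,e_T$.

The set $X$ has diameter $D_1=\sqrt5$. By Lemma \ref{lem:valid}, Assumption \ref{ass:lip} holds with some absolute constant $L_1$ and with $\sigma_1=L_1D_1$. For these constants, $D_1\varepsilon=10L_1/\kappa$. Take the largest $T$ with $\gamma\alpha^2/128>10L_1/\kappa$. For large $\kappa$ we get $T=\Theta(\kappa)$, $N=\Theta(\kappa^3)$ and $d=\mathcal O(\kappa^4)$. Rescaling $x$, $f$ and $h$ gives the result for arbitrary $L$ and $D$.
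\end{proof}

\begin{remark}
If $F$ is monotone and $h$ is linear, then \eqref{eq:smvi} is a monotone SVI, and $\varepsilon^{-2}$ oracle calls suffice up to logarithmic factors \cite{JLZ}. Theorem \ref{thm:lower} thus separates pseudomonotone from monotone mixed problems. It uses a nonconstant $h$, and says nothing about the case where $h$ vanishes on $X$.
\end{remark}

With exact values, the direction of $F$ can be observed even where $F$ is tiny. One can then search for the right level by bisection.

\begin{theorem}\label{thm:exact}
Let $F$ be pseudomonotone and $L$-Lipschitz on $X\subseteq\R^n$, with $\|F(x_0)\|\le\sigma$, and let $\kappa=(LD+\sigma)/\varepsilon\ge2$. A deterministic algorithm finds a point with residual at most $\varepsilon$ using $\mathcal O(n\ln^2\kappa)$ exact evaluations of $F$.
\end{theorem}

\begin{proof}
We use \eqref{eq:norm}. Let $\mu:=\varepsilon/2$ and $\eta:=c_2\varepsilon^{15}$, where $c_2>0$ is a small absolute constant. Let $\phi$ be $h+\frac\mu2\|\cdot-x_0\|^2$ minus its minimum value, and put $z_t:=z(\phi-t)$. Define
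\[
W(x,t,s):=\max_{y\in X}\big\{s\ip{F(x)}{x-y}+t-\phi(y)\big\}.
\]
This function is convex in $s$, and it is $2$-Lipschitz in $x$ for $s\in[0,1]$. A \emph{certificate} for $t$ is a pair $(x,s)$ with $\phi(x)\le t$, $s\in[0,1]$ and $W(x,t,s)\le\eta$. Once $F(x)$ is known, we can decide whether $x$ belongs to a certificate. Call $t>0$ \emph{low} if $z_t$ is of type (b) with some $s\le1$. In that case $W(z_t,t,s)=0$, and $t=\phi(z_t)\le1$ by the subgradient inequality.

\emph{Testing a level.} Let $t>0$ and $C:=\{\phi\le t\}$. We run the center-of-gravity method in the affine hull of $C$. That is, starting from $C$, we evaluate $F$ at the centroid $x$ of the current set and keep the points $y$ with $\ip{F(x)}{x-y}\ge0$.

Suppose that $t$ is low and $\|x-z_t\|>\eta/2$. Strong convexity and $\phi(x)\le\phi(z_t)$ give $\ip{F(z_t)}{x-z_t}\ge\mu\eta^2/8$. Put $\theta:=\mu\eta^2/20$ and $C':=z_t+\theta(C-z_t)$. The function $y\mapsto\ip{F(y)}{x-y}$ is $2$-Lipschitz, so it is positive on $C'$. By the contrapositive of \eqref{eq:pm}, $\ip{F(x)}{x-y}>0$ on $C'$. Hence the cut is proper and keeps $C'$.

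A proper cut through the centroid keeps at most the fraction $1-1/e$ of the volume \cite{Gr}, while $C'$ has at least the fraction $\theta^n$ of the volume of $C$. So within $\mathcal O(n\ln\kappa)$ steps some centroid is within $\eta/2$ of $z_t$, and it gives a certificate. Thus, for any $t>0$, that many evaluations either produce a certificate or show that $t$ is not low.

\emph{Bisection.} The level $0$ has the certificate $(\argmin\phi,0)$, and the level $2$ is not low. After $\mathcal O(\ln\kappa)$ tests we have levels $t_-<t_+\le t_-+\eta$ such that $t_-$ has a certificate $(x,s)$ and $t_+$ is not low. Put $z:=z_{t_+}$.

For $a\in[0,1]$ let $x_a$ minimize $a\ip{F(x)}\cdot+\phi$. Since $\phi(x)\le t_-$, strong convexity gives
\begin{equation}\label{eq:W}
W(x,t_-,a)=a\ip{F(x)}{x-x_a}+t_--\phi(x_a)\ge\frac\mu2\|x-x_a\|^2.
\end{equation}
Taking $a=s$, we get $\|x-x_s\|\le b:=\sqrt{2\eta/\mu}$ and $|t_+-\phi(x_s)|\le b+2\eta\le3b$. The point $x_s$ is the center, of type (a) or (b), of the model
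\[
y\mapsto\phi(y)-\phi(x_s)+s\ip{F(x)-F(x_s)}{y-x_s}.
\]
Comparing this model with $\phi-t_+$ by Corollary \ref{cor:stab}(i) gives $\frac\mu2\|x_s-z\|^2\le4b$. Hence $\|x-z\|=\mathcal O(c_2^{1/4}\varepsilon^3)$.

Since $t_+>0$ is not low, $z$ is either of type (b) with some $s'>1$, or of type (c). In the first case $W(z,t_+,s')=0$. In the second case $W(z,t_+,\cdot)$ is nonincreasing. By convexity in the first case and directly in the second, $W(z,t_+,1)\le\max\{0,W(z,t_+,s)\}$. Therefore, if $c_2$ is small enough,
\[
W(x,t_-,1)\le2\eta+4\|x-z\|\le\varepsilon^3/16.
\]
Now \eqref{eq:W} with $a=1$ gives $\|x-x_1\|\le\varepsilon/2$. The optimality condition for $x_1$ yields $\res(x_1)\le\|F(x_1)-F(x)\|+\mu\le\varepsilon$.
\end{proof}

Theorem \ref{thm:exact} counts evaluations of $F$ only, and not the cost of computing centroids.

\section{An example}\label{sec:example}

The following example shows that the usual extragradient approach can fail on the problems treated here, even without noise.

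\begin{ex}
Let $X:=[-\frac13,\frac13]\times[-1,1]$, $h(x):=2x_1$ on $X$, and
\[
F(x):=e^{x_1}(x_2-2,\,-x_1).
\]
The mapping $F$ is a positive function times a monotone affine mapping, so it is pseudomonotone. Problem \eqref{eq:smvi} is the variational inequality on $X$ for $G:=F+(2,0)$.

The origin is its only solution. Indeed, if a solution has $x_1>0$, then $G_2<0$ forces $x_2=1$, and then $G_1=2-e^{x_1}>0$ forces $x_1=-\frac13$, a contradiction. If $x_1<0$, then $x_2=-1$, and $G_1=2-3e^{x_1}<0$ forces $x_1=\frac13$, again a contradiction. If $x_1=0$, then $G_1=x_2$ must vanish.

At $x=(t,0)$ with $t\ne0$, the left side of \eqref{eq:minty} equals $2t(1-e^t)<0$. So \eqref{eq:minty} fails in every neighborhood of the solution. The Jacobian of $G$ at the origin is
\[
A=\begin{pmatrix}-2&1\\-1&0\end{pmatrix},
\]
with the double eigenvalue $-1$. For a constant stepsize $\gamma>0$, the Euclidean proximal extragradient step near the origin is $x\mapsto x-\gamma G(x-\gamma G(x))$. Its Jacobian there is $I-\gamma A+\gamma^2A^2$, with the double eigenvalue $1+\gamma+\gamma^2>1$. Hence the iterates cannot converge to the solution unless they land on it exactly.
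\end{ex}

\section{Conclusion}\label{sec:concl}

We have shown that pseudomonotonicity of $F$ alone makes the mixed variational inequality tractable for every convex $h$ with compact domain. For samples that are Lipschitz in mean square, the dimension-free oracle complexity is $\kappa^{3+o(1)}$, both for the residual and for the gap function. The constants in Algorithm 1 are large, and we make no claim about its practical speed. It remains open whether the factor $\exp(\mathcal O(\sqrt{\ln\kappa}))$ can be removed. We have also not determined the optimal dimension-free exponents for mixed problems with exact values, or with samples that are not Lipschitz.

\end{document}
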